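\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\title{Can Smooth Shrinkage Be Derived Without Tail Estimates?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song, Bai, Zhang, Bullins and Gleich motivate their smooth shrinkage rule for stochastic gradients by a theorem on a Gaussian signal in contaminated noise. Beyond an explicit threshold, the Bayes estimator is within $\varepsilon$ of a linear estimator weighted by the probability that the observation is clean. The difficulty is to show that the heavy-tailed component contributes little to the posterior mean, and their proof does this by estimating posterior tail probabilities. We replace these estimates by one integration by parts and one completed square. The resulting bound holds at every nonzero observation, gives the threshold in closed form, and needs neither their curvature condition nor symmetry of the noise. We deduce the whole theorem, including its spectral bound, without using matrix perturbation expansions.
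\end{abstract}

\section{Introduction}
\label{sec:intro}

Clipping is a standard defense against heavy-tailed gradient noise \cite{pascanu,zhang}. Song et al.\ \cite{song} recently proposed to damp each entry $y$ of a stochastic gradient by the factor $\exp(-|y|/\tau)$, a rule they call \emph{smooth shrinkage}. Their main theorem \cite[Thm.~4.1]{song} explains this choice. It shows that, for large $|y|$, the Bayes estimator of a Gaussian entry is nearly a linear function times a retention probability. It also relates entry-wise error to spectral error, and it characterizes the exponential as a surrogate for the retention probability.

Nearly all of the work concerns one quantity: the posterior mean $\mu(y)$ of the signal when the noise is known to come from the heavy-tailed density $h$. To bound it, Song et al.\ express $\mu(y)$ as a posterior average of the score of $h$ and split this average over two events. They then derive power-law envelopes for $h$, bound a Gaussian tail integral from above, and bound the marginal density from below. The threshold is the point beyond which Gaussian decay overcomes the accumulated polynomial factors \cite[Lems.~D.3 and D.4]{song}. That $\mu(y)\to0$ is a classical phenomenon \cite{dawid,ohagan}, but a limit alone supplies no threshold. We therefore ask:
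\begin{quote}
\itshape
Can one bound the posterior mean explicitly without estimating a tail probability or a normalizing constant?
\end{quote}

One can, by bounding the product $y\mu(y)$. Integration by parts against $y-x$ writes this product as the average of a bounded function \emph{plus} a square. Integration by parts against $y+x$ writes it as the average of a bounded function \emph{minus} a square. Dropping the squares bounds it on both sides.

\medskip
\noindent\textbf{Contributions.} There are two.

\emph{Posterior collapse from two identities.} We prove $|y\mu(y)|\le\sigma_x^2\Lambda$ for every real $y$, where $\sigma_x^2$ is the signal variance and $\Lambda$ is read off from the score of $h$ (Lemma~\ref{lem:collapse}). The integration by parts is Stein's \cite{stein}, and Song et al.\ begin with its constant-test-function case. Our contribution is the choice of the test functions $y\pm x$, which makes the rest of their estimates unnecessary.

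\emph{The full theorem under fewer hypotheses.} Theorem~\ref{thm:main} contains every conclusion of \cite[Thm.~4.1]{song}, with the threshold $y^\star=\sigma_x^2\Lambda/\varepsilon$. It assumes nothing about the second derivative of $h$, and its spectral bound has no gap condition and no remainder.

\medskip
\noindent\textbf{Organization.} Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:collapse} states the bound on the posterior mean, and Section~\ref{sec:operator} states the theorem. Appendices~\ref{app:related} and~\ref{app:limits} discuss earlier work and scope. Appendices~\ref{app:collapse} and~\ref{app:main} contain the complete proofs.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Notation.} The largest singular value of a matrix $A$ is $\sigma_1(A)=\|A\|_{\op}$, and its Frobenius norm is $\|A\|_F$. Scalar maps act on matrices entry by entry. We abbreviate the signal variance as $v:=\sigma_x^2>0$.

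\begin{definition}[Contaminated observation \cite{huber,song}]
\label{def:model}
Let $y=x+e$, where $x$ and $e$ are independent and
\[
 x\sim\gN(0,v),\qquad e\sim(1-\alpha)\,\gN(0,\sigma^2)+\alpha H,\qquad \alpha\in[0,1).
\]
The \emph{Wiener coefficient} is $\beta:=v/(v+\sigma^2)$. The \emph{retention probability} $\pi(y)$ is the posterior probability that $e$ was drawn from the Gaussian component. Posterior quantities are defined at every $y$ by Bayes' formula.
\end{definition}

\begin{assumption}[Score condition]
\label{ass:score}
The law $H$ has a strictly positive density $h\in C^1(\R)$. For some $C_1,T_0>0$, its score $\psi:=-h'/h$ satisfies $|\psi(t)|\le C_1/|t|$ whenever $|t|\ge T_0$.
\end{assumption}

Song et al.\ assume this together with $h\in C^2$ and a curvature bound $|(\log h)''(t)|\le C_2/t^2$ for $|t|\ge T_0$. In our results, $h$ enters only through
\begin{equation}
\label{eq:Lambda}
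 \Lambda=\Lambda(h,\sigma_x):=1+\sup_{t\in\R}\bigl\{|t\psi(t)|+v\,\psi(t)^2\bigr\}.
\end{equation}
This number is finite. Indeed, with $K:=\max\{C_1,\ T_0\max_{|t|\le T_0}|\psi(t)|\}$ we have $|t\psi(t)|\le K$ and $|\psi(t)|\le K/T_0$ for all $t$, so $\Lambda\le1+K+vK^2/T_0^2$.

\section{Two Squares Bound the Heavy-tailed Posterior Mean}
\label{sec:collapse}

If the noise is drawn from $H$, the posterior density and posterior mean of the signal are
\begin{equation}
\label{eq:posterior}
 q_y(x)=c_y\exp\bigl(-x^2/(2v)\bigr)\,h(y-x),\qquad \mu(y):=\int_\R x\,q_y(x)\,dx.
\end{equation}
We will never need to know the size of the normalizing constant $c_y>0$.

\begin{lemma}[Posterior collapse at every observation]
\label{lem:collapse}
Under Assumption~\ref{ass:score},
\[
 |y\,\mu(y)|\le v\Lambda\qquad\text{for all }y\in\R.
\]
\end{lemma}

The proof, in Appendix~\ref{app:collapse}, consists of the two identities \eqref{eq:lower} and \eqref{eq:upper}.

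\begin{remark}[Student and Cauchy noise]
For Student's $t_\nu$ law with scale $\gamma$, the score is $\psi(t)=(\nu+1)t/(\nu\gamma^2+t^2)$. Hence
\[
 \Lambda\le\nu+2+\frac{(\nu+1)^2v}{4\nu\gamma^2},
\]
and for Cauchy noise $|y\mu(y)|\le v(3+v/\gamma^2)$. For these laws $y\mu(y)\to(\nu+1)v$ as $|y|\to\infty$ \cite[Thm.~5]{kdv}, so the rate $1/|y|$ in the lemma cannot be improved.
\end{remark}

\section{Smooth Shrinkage: The Bayes Structure with a Closed-form Threshold}
\label{sec:operator}

The following is the theorem of Song et al., with the curvature condition removed and with the threshold and spectral bound written out.

\begin{theorem}[Smooth shrinkage; cf.\ {\cite[Thm.~4.1]{song}}]
\label{thm:main}
Consider the model of Definition~\ref{def:model} under Assumption~\ref{ass:score}.
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=*]
\item \textbf{Bayes structure and spectral control.} Given $\varepsilon>0$, set $y^\star:=\sigma_x^2\Lambda(h,\sigma_x)/\varepsilon$, which does not depend on $\alpha$ or $\sigma$. Whenever $|y|\ge y^\star$,
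\begin{equation}
\label{eq:factor}
 \E[x\mid y]=\pi(y)\,\beta y+\rho(y),\qquad |\rho(y)|\le\varepsilon.
\end{equation}
Moreover, let $G,\tilde G$ be random $m\times n$ matrices in which each pair $(G_{ij},\tilde G_{ij})$ has the law of $(x,y)$. Every Borel map $\varphi:\R\to\R$ satisfies
\begin{equation}
\label{eq:spectral}
 \E\bigl[|\sigma_1(\varphi(\tilde G))-\sigma_1(G)|^2\bigr]
 \le\sum_{i,j}\E\bigl[(\varphi(\tilde G_{ij})-G_{ij})^2\bigr].
\end{equation}
The Bayes estimator $\varphi(y)=\E[x\mid y]$ minimizes the right side and makes it at most $mn\sigma_x^2$. For the map $\varphi_\tau$ below, the right side is at most $mn(\sigma_x+\beta\tau)^2$.

\item \textbf{Uniqueness of the surrogate.} A continuous function $\widehat\pi:[0,\infty)\to(0,1]$ satisfies
\[
 \widehat\pi(0)=1,\qquad
 \widehat\pi(a+b)=\widehat\pi(a)\widehat\pi(b)\ \ (a,b\ge0),\qquad
 \lim_{y\to\infty}\widehat\pi(y)=0
\]
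if and only if $\widehat\pi(y)=\exp(-y/\tau)$ for some $\tau>0$. With $\widehat\pi(|y|)$ in place of $\pi(y)$, the first term of \eqref{eq:factor} becomes the smooth shrinkage operator
\[
 \varphi_\tau(y):=\beta y\exp(-|y|/\tau).
\]
\end{enumerate}
\end{theorem}

The spectral control in \cite[Thm.~4.1]{song} refers to their Prop.~3.5. That proposition is \eqref{eq:spectral} with an added remainder, under the condition that the error is small compared with the top singular gap of $G$. Thus \eqref{eq:spectral} implies their clause, both for the Bayes estimator and for $\varphi_\tau$. Appendix~\ref{app:main} proves the theorem.

\appendix

\section{Related Work}
\label{app:related}

\paragraph{Outlier Rejection.}
Dawid \cite{dawid} and O'Hagan \cite{ohagan} gave conditions under which a posterior eventually ignores a remote observation. Gagnon \cite{gagnon} simplified the proofs of such results for regression by using tail bounds for the prior. These are limit theorems. In the present model the limit $\mu(y)\to0$ follows from dominated convergence, since $h(y-x)/h(y)$ tends to $1$ and is at most $\exp(|x|\sup|\psi|)$. Getting an explicit threshold along that route takes quantitative estimates for both the numerator and the denominator in Bayes' formula.

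\paragraph{Heavy-tailed Priors.}
Exchanging the roles of $x$ and $e$ turns $\mu(y)$ into the amount by which a heavy-tailed prior shrinks a Gaussian observation. In this form, Pericchi and Smith \cite{ps} studied Student priors, and Cook \cite{cook} treated the Cauchy prior by Fourier analysis. Kumar and Magnus \cite{km} characterized, under regularity conditions, the priors for which the shrinkage vanishes. Kulkarni, DasGupta and Vidakovic \cite{kdv} give its leading asymptotic term in any dimension. In dimension one they assume symmetry and convergence of $t\psi(t)$, and their error term is $o(1/|y|)$. The closest non-asymptotic result we know is \cite[Lem.~D.3]{song}.

\paragraph{Integration by Parts.}
Equation \eqref{eq:stein} below is Stein's identity \cite{stein} applied to $f(x)h(y-x)$. Its case $f=1$ is the Tweedie-type identity used in \cite{song}. Testing such an identity against a linear function and absorbing a cross term into a square is a familiar way to bound second moments of Gibbs measures, as in virial arguments. We have not seen the pair $y\pm x$ used to bound a posterior mean.

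\section{Limitations}
\label{app:limits}

The argument relies on the Gaussian prior. The constant $\Lambda$ is not optimized, and our threshold need not be numerically smaller than that of \cite{song}, particularly when $\sigma_x$ is large compared with the scale of $h$. As in \cite{song}, part~(ii) selects the exponential by axioms and does not assert that it equals $\pi$. The separate optimization guarantees and experiments of that paper are not revisited here.

\section{Proofs for Section~\ref{sec:collapse}}
\label{app:collapse}

\begin{proof}[Proof of Lemma~\ref{lem:collapse}]
Fix $y$. Write $q=q_y$ and $\avg{g}:=\int_\R g(x)q(x)\,dx$, and abbreviate $e=y-x$ and $\psi=\psi(y-x)$.

\medskip
\noindent\textbf{Integration by parts.}
Differentiating \eqref{eq:posterior} gives $q'=(\psi-x/v)\,q$. Let $f$ be affine. Since $\psi$ is bounded, and so is any polynomial times $\exp(-x^2/(2v))$, both $fq$ and $(fq)'$ are bounded in absolute value by a constant times $h(y-x)$. Both are therefore integrable, which forces $\int_\R(fq)'\,dx=0$. That is,
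\begin{equation}
\label{eq:stein}
 \avg{xf}=v\avg{f'+f\psi}.
\end{equation}
For the same reason, all averages below are finite.

\medskip
\noindent\textbf{Lower bound.}
Take $f=y-x=e$. Then \eqref{eq:stein} reads $y\mu(y)-\avg{x^2}=v\avg{e\psi-1}$, so by \eqref{eq:Lambda},
\begin{equation}
\label{eq:lower}
 y\mu(y)=v\avg{e\psi-1}+\avg{x^2}\ \ge\ -v\Lambda.
\end{equation}

\noindent\textbf{Upper bound.}
Take $f=y+x=e+2x$. Then \eqref{eq:stein} reads $y\mu(y)+\avg{x^2}=v\avg{1+e\psi+2x\psi}$. Completing the square gives
\begin{equation}
\label{eq:upper}
 y\mu(y)=v\avg{1+e\psi+v\psi^2}-\avg{(x-v\psi)^2}\ \le\ v\Lambda.
\end{equation}
Together, \eqref{eq:lower} and \eqref{eq:upper} prove the lemma.
\end{proof}

\begin{remark}[The constant in the original lemma]
The auxiliary result \cite[Lem.~D.3]{song} has the form $|\mu(y)|\le3C_1v/|y|$ for large $|y|$. This constant is not part of the theorem and we do not use it, but \eqref{eq:stein} recovers it too. Put $M:=\sup|\psi|$. Taking $f=x$ gives
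\[
 \avg{x^2}=v+v\avg{x\psi}\le v+\tfrac12\avg{x^2}+\tfrac12v^2M^2,
\]
so $\avg{x^2}\le V:=2v+v^2M^2$. For $|y|\ge2T_0$ we have $|\psi(y-x)|\le2C_1/|y|+4Mx^2/y^2$: the first term suffices if $|x|\le|y|/2$, and the second otherwise. (A similar split appears in \cite{song}.) Taking $f=1$ now gives
\[
 |\mu(y)|\le\frac{2C_1v}{|y|}+\frac{4MVv}{y^2}\le\frac{3C_1v}{|y|}
 \qquad\text{for }|y|\ge\max\{2T_0,\ 4MV/C_1\}.
\]
\end{remark}

\section{Proofs for Section~\ref{sec:operator}}
\label{app:main}

The mixture decomposition and the appeal to Cauchy's functional equation \cite{aczel} are standard and are the same as in \cite{song}. We write them out so that the proof of Theorem~\ref{thm:main} is self-contained.

\paragraph{Proof of Part (i): the factorization.}
Under the Gaussian noise component, $x-\beta y$ and $y$ are centered and jointly Gaussian, with covariance $v-\beta(v+\sigma^2)=0$. They are thus independent, and the posterior mean of $x$ is $\beta y$. Under the component $H$ it is $\mu(y)$. Averaging over the component gives
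\[
 \E[x\mid y]=\pi(y)\,\beta y+\rho(y),\qquad \rho(y)=(1-\pi(y))\,\mu(y).
\]
By Lemma~\ref{lem:collapse}, $|\rho(y)|\le v\Lambda/|y|$ for every $y\ne0$. This is at most $\varepsilon$ when $|y|\ge y^\star$. \qed

\paragraph{Proof of Part (i): spectral control.}
Because $\sigma_1$ is the operator norm, any two matrices of the same size satisfy
\[
 |\sigma_1(A)-\sigma_1(B)|\le\|A-B\|_{\op}\le\|A-B\|_F.
\]
Set $A=\varphi(\tilde G)$ and $B=G$, square, and take expectations to obtain \eqref{eq:spectral}. Its right side equals $mn\,\E[(\varphi(y)-x)^2]$. The conditional expectation minimizes mean squared error, and comparison with $\varphi=0$ bounds the minimum by $mn\sigma_x^2$. Finally, $|\varphi_\tau|\le\beta\tau$, so the triangle inequality in $L^2$ gives $\E[(\varphi_\tau(y)-x)^2]\le(\sigma_x+\beta\tau)^2$. \qed

\paragraph{Proof of Part (ii): the surrogate.}
Suppose $\widehat\pi$ has the three properties, and put $r:=\widehat\pi(1)\in(0,1]$. For positive integers $k,\ell$, multiplicativity gives $\widehat\pi(k/\ell)^\ell=\widehat\pi(k)=r^k$. Hence $\widehat\pi(y)=r^y$ for positive rational $y$, and by continuity for all $y\ge0$. Decay at infinity forces $r<1$, so $\widehat\pi(y)=\exp(-y/\tau)$ with $\tau=-1/\log r>0$. Conversely, each such exponential has the three properties. Substitution gives $\widehat\pi(|y|)\,\beta y=\varphi_\tau(y)$. \qed

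\end{document}
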